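\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title[Gaussian approximation of the discretized AWT]{On the Gaussian Approximation Rate of the Discretized Analytic Wavelet Transform with a Smooth Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

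\begin{abstract}
Uniform Gaussian approximations of the discretized analytic wavelet transform (AWT) are usually deduced from a coupling of partial sums, so the Koml\'os--Major--Tusn\'ady rate limits their accuracy. We show that a smooth kernel allows a faster rate. Consider $n$ time points sampled at rate $\sqrt n$ and scales in a compact interval. Let the noise be centered, causal and possibly nonstationary, with $p>4$ moments, dependence coefficients of order $i^{-1-\chi}$ for some $\chi>1$, and block variances that grow at least linearly. Suppose that the kernel decays quadratically and that its derivatives up to order $k\ge1$ have bounded variation. Then the transform, normalized to have variance of order one, is within L\'evy--Prokhorov distance
\[
n^{-1/4}+n^{-\frac{(2k+1)(p-4)}{4(p+2k+1)}}
\]
of a Gaussian field in the supremum norm, up to logarithmic factors. Both exponents are optimal over this class, and the variance condition cannot be dropped. For a sharply truncated wavelet, with any $p>2$ and no variance condition, we more than double the exponent obtained by Liu, Sheu and Wu.
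\end{abstract}

\maketitle

\section{Introduction}

The analytic wavelet transform (AWT) describes a signal by a complex field on the time-scale plane, from whose magnitude and phase one reads local amplitudes and frequencies \cite{Daubechies,LillyOlhede}. For Gaussian noise, Liu, Sheu and Wu \cite{LSW} determined the distributions and covariances of the magnitude and the phase, and applied them to ridges and contours. Recorded noise is sampled, dependent and often heavy-tailed. To use the Gaussian theory for such data, one needs to know how far the law of the whole discretized field is from a Gaussian law.

An answer is given in \cite[Proposition 8]{LSW}. It concerns $n$ time points sampled at rate $\sqrt n$, and causal nonstationary noise with $p>2$ moments and dependence exponent $\chi>1$. The L\'evy--Prokhorov distance to a Gaussian field is bounded there by
\begin{equation}\label{eq:old}
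o\big(n^{-G(p,\chi)/3}(\log n)^{4/3+\delta}\big),\qquad 0<G(p,\chi)<\tfrac12-\tfrac1p,
\end{equation}
for every $\delta>0$, and the authors ask for a better rate. The exponent in \eqref{eq:old} is below $1/6$, while a coefficient of the transform has standard deviation $O(n^{-1/4})$. An approximation that resolves the fluctuations of the field must therefore be considerably more accurate.

The proof of \eqref{eq:old} combines summation by parts with a coupling of partial sums from \cite{WuZhou25}. Under $p$ moments, the best error for such a coupling is the Koml\'os--Major--Tusn\'ady (KMT) rate $n^{1/p}$ \cite{KMT}. Berkes, Liu and Wu \cite{BLW} reached it for stationary causal processes. Nonstationary versions appear in \cite{KarmakarWu,BKW,GeLiu}, and Bonnerjee, Karmakar and Wu \cite{BKW} apply theirs to wavelet coefficients. Li and Wu \cite{LiWu} recently found the sharp dependence exponent in the stationary case. A wavelet coefficient averages about $\sqrt n$ samples, so this route gives a relative error $n^{1/p-1/4}$. For no finite $p$ does it give $n^{-1/4}$, the Berry--Esseen rate of one coefficient.

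Other approaches reach or approach the Berry--Esseen rate under stronger conditions. The functional Hungarian construction \cite{GramaNussbaum} treats independent variables with exponential moments, one test function at a time. Jirak, Peer and Wu \cite{JPW} treat probabilities of rectangles for stationary vectors, with a moment order that grows logarithmically. Higher-order Yurinskii couplings \cite{CMU} approach this rate as the number of matched moments grows.

In this work, we find the optimal exponent for smooth kernels under a fixed number of moments. First, suppose that $p>4$, that the block variances of the noise grow at least linearly, and that the kernel decays quadratically and has $k\ge1$ derivatives of bounded variation. For the field normalized to variance of order one, we obtain the exponent
\[
\min\Big\{\frac14,\ \frac{(2k+1)(p-4)}{4(p+2k+1)}\Big\},
\]
up to logarithmic factors in the rate. For untruncated Morse wavelets it equals $1/4$ whenever $p>5$. Second, we prove matching lower bounds against every centered Gaussian field. They show that a bound using only the size and total variation of the kernel cannot go beyond the case $k=0$ of this formula, and that the variance condition is needed. Third, for centered noise under the hypotheses of \cite{LSW} alone, we more than double the exponent in \eqref{eq:old}. This last result adapts the method of \cite{BLW}. The first one rests on a new coupling for smoothly weighted sums, in which large noise values are absorbed by the Gaussian fluctuations around them.

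Section \ref{sec:prelim} introduces the noise model and the transform. Section \ref{sec:main} states the upper bounds, the lower bounds and the underlying coupling. Section \ref{sec:conclusion} summarizes the results and what remains open. The proofs are collected in Section \ref{sec:proofs}.

\section{Preliminary}\label{sec:prelim}

Let $\{e_j\}_{j\in\mathbb Z}$ be i.i.d.\ random variables, let $\{\widehat e_j\}$ be an independent copy, and put $\cF_j=(\ldots,e_{j-1},e_j)$. If $F$ is a function of the innovations $e_j$, then $F^{(i)}$ denotes the same function with $e_i$ replaced by $\widehat e_i$. We write
\[
\cD_iF=F-F^{(i)},\qquad \cP_iF=\E[F\mid\cF_i]-\E[F\mid\cF_{i-1}]=\E[\cD_iF\mid\cF_i].
\]
For a sequence $w$ and a finite interval $I\subset\mathbb Z$, let $S_I(w)=\sum_{j\in I}w_j$ and $(\Delta w)_j=w_{j+1}-w_j$. The $\ell^q$ norm of a sequence is $|\cdot|_q$, and the $L^q$ norm of a random variable is $\|\cdot\|_q$. Dependence is measured as in \cite{Wu05}.

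\begin{Assumption}\label{as:noise}
The noise has the form $\epsilon_j=H_j(\cF_j)$, with $H_j$ real-valued and measurable, and $\E\epsilon_j=0$. For some $p>2$, $\chi>1$ and $C_0<\infty$,
\[
\|\epsilon_j\|_p\le C_0,\qquad \|\cD_{j-i}\epsilon_j\|_p\le\delta_i:=C_0(i+1)^{-\chi-1},\qquad j\in\mathbb Z,\ i\ge0.
\]
\end{Assumption}

For centered noise, this follows from Assumptions 3 and 4 of \cite{LSW}. The next condition is Condition 2.4 of \cite{BKW}.

\begin{Assumption}\label{as:var}
There are $c_0,l_0>0$ such that $\Var S_I(\epsilon)\ge c_0|I|$ for every interval with $|I|\ge l_0$.
\end{Assumption}

Following \cite{WuZhou11}, define $\zeta_i=\sum_{j\ge i}\cP_i\epsilon_j$ and $v_i=\E\zeta_i^2$. Throughout the paper, $\{z_j\}$ denotes independent Gaussian variables with mean zero and variances $v_j$.

\begin{Lemma}\label{lem:mart}
Under Assumption \ref{as:noise}, the $\zeta_i$ are uncorrelated, $\sup_iv_i<\infty$, and $\sup_I\|S_I(\epsilon-\zeta)\|_2<\infty$. If Assumption \ref{as:var} also holds, then $\sum_{i\in I}v_i\ge c_0|I|/2$ for all sufficiently long intervals $I$.
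\end{Lemma}

This standard fact is proved in Section \ref{sec:basic}. For stationary noise, $v_i$ is the long-run variance, and Assumption \ref{as:var} says that it is positive.

We call the function that is actually used in the Riemann sum the kernel. It is the mother wavelet, possibly truncated or tapered.

\begin{Definition}\label{def:kernel}
Let $k\ge0$ be an integer. A function $\varphi:\mathbb R\to\mathbb C$ is a \emph{kernel of order $k$}, with constant $K$, if $|\varphi(t)|\le K(1+|t|)^{-2}$, the derivatives $\varphi^{(l)}$ with $0\le l<k$ are absolutely continuous, and each of $\varphi,\ldots,\varphi^{(k)}$ has total variation at most $K$.
\end{Definition}

With $t_j=j/\sqrt n$, the discretized AWT and its normalized version are
\[
\widetilde W_\epsilon(t,s)=\frac1{\sqrt{ns}}\sum_{j\in\mathbb Z}\epsilon_j\,\overline{\varphi\Big(\frac{t_j-t}{s}\Big)},\qquad X_\epsilon(t,s)=n^{1/4}\sqrt s\,\widetilde W_\epsilon(t,s).
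\]
Fix $0<s_*\le s^*<\infty$ and take scales $s_1,\ldots,s_d\in[s_*,s^*]$. Their number may depend on $n$ in any way. We consider two laws on $\mathbb C^{n\times d}$:
\[
\nu^{(n)}_\epsilon=\text{law of }\big(\sqrt{s_\ell}\,\widetilde W_\epsilon(t_i,s_\ell)\big)_{i,\ell},\qquad
\mu^{(n)}_\epsilon=\text{law of }\big(X_\epsilon(t_i,s_\ell)\big)_{i,\ell},
\]
where $1\le i\le n$ and $1\le\ell\le d$. The first is the law studied in \cite{LSW}. The second is its dilation by $n^{1/4}$, which shows the field on the scale of its fluctuations. The laws $\nu_z^{(n)}$ and $\mu_z^{(n)}$ are defined in the same way, and $\pi$ is the L\'evy--Prokhorov distance for the supremum norm.

The transform of \cite{LSW} has the kernel $\psi1_{[-A,A]}$, where $\psi$ is absolutely continuous with $\psi'\in L^1$ and $A$ is rounded up to the sampling grid. This is a kernel of order $0$. Our upper bounds allow the kernel to vary with $n$ and $s$ as long as $K$ is fixed, so they cover the rounding.

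We write $a\lessapprox b$, or $b\gtrapprox a$, if $a\le C(\log n)^Cb$ for $n\ge3$. In statements about $N$ samples, $\log n$ is replaced by $\log N$. The positive constants $C$ and $c$ may change from line to line. In upper bounds they depend only on $k,K,s_*,s^*$ and the constants in the assumptions.

\section{Main results}\label{sec:main}

The rates are expressed through the exponents
\[
\gamma_k(p,p_0)=\frac{(2k+1)(p-p_0)}{4(p+2k+1)},\qquad p_0\in\{4,5\}.
\]

\subsection{Upper bounds for the discretized AWT}

Our main result is the following.

\begin{Proposition}\label{prop:main}
Let Assumptions \ref{as:noise} and \ref{as:var} hold with $p>4$, and let $\varphi$ be a kernel of order $k\ge1$.

(a) For each $u\in[n^{-1/8},1]$, the sequences $\epsilon$ and $z$ can be coupled so that
\[
\sup_{0\le t\le\sqrt n}\ \sup_{s_*\le s\le s^*}|X_\epsilon(t,s)-X_z(t,s)|\lessapprox n^{-1/4}+u^{2k+1}
\]
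outside an event of probability $\lessapprox n^{1-p/4}u^{-p}+n^{-1}$.

(b) We have
\begin{align}
\pi\big(\mu_\epsilon^{(n)},\mu_z^{(n)}\big)&\lessapprox n^{-1/4}+n^{-\gamma_k(p,4)},\label{eq:mainmu}\\
\pi\big(\nu_\epsilon^{(n)},\nu_z^{(n)}\big)&\lessapprox n^{-1/2}+n^{-1/4-\gamma_k(p,5)}\qquad\text{if }p\ge5.\label{eq:mainnu}
\end{align}

(c) Parts (a) and (b) also hold for the sharply truncated kernel $\psi1_{[-A,A]}$, provided that $\psi$ is a kernel of order $k$, $|\psi'(t)|\le K(1+|t|)^{-2}$, and $A\ge n^{1/8}$.
\end{Proposition}

The proof is in Section \ref{sec:proofmain}. Since the modulus is $1$-Lipschitz, the same bounds hold for the scalogram. As $k\to\infty$, the exponent $\gamma_k(p,p_0)$ tends to $(p-p_0)/4$, which gives the next statement.

\begin{Corollary}\label{cor:smooth}
Let Assumptions \ref{as:noise} and \ref{as:var} hold, and let $\varphi$ be a kernel of every order. Then $\pi(\mu_\epsilon^{(n)},\mu_z^{(n)})\le n^{1-p/4+o(1)}$ for $4<p\le5$, and $\pi(\mu_\epsilon^{(n)},\mu_z^{(n)})\lessapprox n^{-1/4}$ for $p>5$. For $p>6$, we also have $\pi(\nu_\epsilon^{(n)},\nu_z^{(n)})\lessapprox n^{-1/2}$.
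\end{Corollary}

Without smoothness and without Assumption \ref{as:var}, we obtain the following bounds. They are also proved in Section \ref{sec:proofmain}.

\begin{Proposition}\label{prop:zero}
Let Assumption \ref{as:noise} hold, and let $\varphi$ be a kernel of order $0$. Then
\begin{align*}
\pi\big(\mu_\epsilon^{(n)},\mu_z^{(n)}\big)&\lessapprox n^{-\frac{p-4}{4(p+1)}}+n^{-\frac{\chi}{4\chi+2}}\qquad\text{if }p>4,\\
\pi\big(\nu_\epsilon^{(n)},\nu_z^{(n)}\big)&\lessapprox n^{-\frac{p-2}{2(p+1)}}+n^{-\frac14-\frac{\chi}{4\chi+2}}.
\end{align*}
\end{Proposition}

The first exponents in these two bounds are $\gamma_0(p,4)$ and $1/4+\gamma_0(p,5)$. The exponent in \eqref{eq:old} is less than $(p-2)/(6p)$, and both exponents in the second bound exceed twice this number. Table \ref{tab} gives an example.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
& \cite{LSW} & $k=0$ & $k=1$ & $k\ge2$\\
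\midrule
exponent for $\nu_\epsilon^{(n)}$ & $<1/8$ & $1/3$ & $5/11$ & $1/2$\\
exponent for $\mu_\epsilon^{(n)}$ & none & $1/9$ & $1/4$ & $1/4$\\
\bottomrule
\end{tabular}
\medskip
\caption{Exponents for $p=8$ and any $\chi>1$. The last two columns use Assumption \ref{as:var}.}\label{tab}
\end{table}

\begin{Remark}
The Gaussian variables in \cite{LSW} have variances $\Var\epsilon_j$ instead of $v_j$. For fixed $d$, either choice puts $\nu_z^{(n)}$ within $Cn^{-1/4}\log n$ of the point mass at zero. Hence Proposition \ref{prop:zero} implies \eqref{eq:old} for both choices. For $\mu_z^{(n)}$ the choice matters. If $\epsilon_j=e_j+e_{j-1}$ with standard Gaussian $e_j$, then $v_j=4$ and $\Var\epsilon_j=2$, and only the former gives the correct limiting variance.
\end{Remark}

\subsection{Lower bounds}

Let $\pi_{\rm G}(\mu)$ be the infimum of $\pi(\mu,\mu')$ over all centered Gaussian laws $\mu'$ on $\mathbb C^{n\times d}=\mathbb R^{2nd}$, with arbitrary covariance.

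\begin{Proposition}\label{prop:lower}
Fix the scale $s_1$ and a kernel $\varphi$ of order $k\ge0$ with $\int|\varphi|^2>0$. The following bounds hold for large $n$, with constants that may depend on $\varphi$, $s_1$ and the law of the noise.

(a) Let the $\epsilon_j$ be i.i.d., bounded and centered, with $\E\epsilon_j^3\ne0$. If $\int(\Re\varphi)^3\ne0$, then $\pi_{\rm G}(\mu_\epsilon^{(n)})\ge cn^{-1/4}$ and $\pi_{\rm G}(\nu_\epsilon^{(n)})\ge cn^{-1/2}$.

(b) Let the $\epsilon_j$ be i.i.d.\ and symmetric, with $\Prob(|\epsilon_j|>y)=y^{-p}(\log y)^{-2}$ for $y\ge3$. Then
\[
\pi_{\rm G}(\mu_\epsilon^{(n)})\gtrapprox n^{1-p/4}\quad(p\ge4),\qquad
\pi_{\rm G}(\nu_\epsilon^{(n)})\gtrapprox n^{-\frac{p-2}{2(p+1)}}\quad(2<p\le5).
\]
If the left and right limits of $\varphi^{(k)}$ differ at some point, then
\[
\pi_{\rm G}(\mu_\epsilon^{(n)})\gtrapprox n^{-\gamma_k(p,4)}\quad(p>4),\qquad
\pi_{\rm G}(\nu_\epsilon^{(n)})\gtrapprox n^{-1/4-\gamma_k(p,5)}\quad(p>5).
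\]

(c) Let $p>4$ and let $\varphi$ have compact support. There is an independent sequence satisfying Assumption \ref{as:noise} for which $\pi_{\rm G}(\mu_\epsilon^{(n)})\gtrapprox n^{-\gamma_0(p,4)}$, however smooth $\varphi$ is.
\end{Proposition}

The proof is in Section \ref{sec:prooflower}. The noises in (a) and (b) satisfy both assumptions. Thus no exponent in \eqref{eq:mainmu}, \eqref{eq:mainnu} or Corollary \ref{cor:smooth} can be improved over the stated classes. The two bounds of Proposition \ref{prop:zero} are optimal up to logarithms for $p\le10\chi+4$ and $p\le12\chi+5$, respectively. Part (c) shows that Proposition \ref{prop:main} is false without Assumption \ref{as:var}.

\begin{Example}
Consider a generalized Morse wavelet \cite{LillyOlhede}, given by $\widehat\psi(\lambda)=\lambda^{\beta_1}e^{-\lambda^{\beta_2}}1_{[0,\infty)}(\lambda)$ with $\beta_1\ge1$ and $\beta_2>0$. For each $l\ge0$, the derivative of $\lambda^l\widehat\psi(\lambda)$ has bounded variation, so $\psi^{(l)}(t)=O((1+|t|)^{-2})$. Hence $\psi$ is a kernel of every order, and Proposition \ref{prop:main}(c) applies to it. The tapered wavelet
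\[
\varphi(t)=\psi(t)\,(1-t^2/A^2)^k\,1_{[-A,A]}(t)
\]
is a kernel of order $k$, and $\varphi^{(k)}$ jumps at $A$ if $\psi(A)\ne0$. The Fourier transform of $\Re\psi$ is $\widehat\psi(|\lambda|)/2$, which is positive for $\lambda\neq0$, so $\int(\Re\psi)^3>0$. By dominated convergence, $\int(\Re\varphi)^3>0$ for large $A$. The lower bounds therefore apply within this family.
\end{Example}

\subsection{A coupling for weighted sums}

Both upper bounds come from couplings that do not depend on the weights. For a finitely supported sequence $a$ on $\mathbb Z$ and an integer $m\ge1$, put
\[
[a]_m=m^{-1}|a|_1+|\Delta a|_1 .
\]

\begin{Proposition}\label{prop:coupling}
Let Assumption \ref{as:noise} hold, and let $N\ge3$ and $1\le x\le\sqrt N$. In each of the following two cases, $\epsilon$ and $z$ can be coupled so that, outside one event of probability $\lessapprox Nx^{-p}$, the stated bound holds for all complex sequences $a$ supported in $[1,N]$ and all integers $m\ge1$.

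(a) With no further assumption,
\[
\Big|\sum_ja_j(\epsilon_j-z_j)\Big|\lessapprox\big(x+x^{-2\chi}\sqrt m\,\big)[a]_m .
\]

(b) If Assumption \ref{as:var} holds, $p\ge4$ and $k\ge1$ is fixed, then, with $\omega=x^{-2\chi}+x^{1-p/2}$,
\[
\Big|\sum_ja_j(\epsilon_j-z_j)\Big|\lessapprox\big(1+\omega\sqrt m\,\big)[a]_m+\min_{0\le l\le k}x^{2l+1}|\Delta^{l+1}a|_1 .
\]
\end{Proposition}

Part (a) is an inequality of KMT type, and its proof in Section \ref{sec:proofa} follows \cite{BLW,BKW}. Part (b) is the new ingredient. For weights that vary smoothly over $m$ samples, it replaces the error $x$ by $1+\omega\sqrt m+x(x^2/m)^k$. The reason is that a noise value of size $x$ is no larger than the ordinary fluctuation of a sum of $x^2$ samples. The coupling puts the large part of the error on lengths below $x^2$, where smooth weights barely detect it.

The proof of (b), in Sections \ref{sec:basic}--\ref{sec:proofb}, has two main steps. We first show that the local polynomial moments of a slightly modified noise contain an independent Gaussian summand. This uses conditioning on separating innovations \cite{BLW}, a resampling identity of the kind in \cite{Chatterjee08}, Tikhomirov's treatment of characteristic functions \cite{Tikhomirov}, and Doeblin's splitting as in \cite{BallyCaramellino}. We then interpolate to the Gaussian law and bound a transport velocity, as in \cite{LNP,Bonis}, using a cumulant expansion \cite{Barbour,LiuAustern}. To control all interval sums at once, we rearrange the velocity in Alpert's basis \cite{Alpert} in the manner of a paraproduct \cite{Bony}. A different route from Stein identities to dyadic couplings was found in \cite{Chatterjee12}.

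\section{Conclusion}\label{sec:conclusion}

For weakly dependent causal noise with $p>4$ moments and nondegenerate block variances, we determined the worst-case exponent of the Gaussian approximation of the discretized AWT for kernels of each order $k\ge1$. Two effects set the rate: the skewness of a single coefficient, and the response of the least smooth part of the kernel to a single large noise value. The second effect is reduced by tapering the wavelet or by letting the truncation point grow. We have not optimized the logarithmic factors. For kernels of order $0$ and $p>10\chi+4$, our upper and lower bounds for the normalized field do not match.

\section{Proofs}\label{sec:proofs}

\subsection{Conventions and cited results}

Through Section \ref{sec:proofa}, $N$ and $x$ are as in Proposition \ref{prop:coupling}. We may assume that $N$ is large and that $x^p\ge N$, since otherwise the permitted exceptional probability is at least one. A quantity is \emph{negligible} if it is $O(N^{-b})$ for every $b>0$, and an event is negligible if its probability is. Because $x\le\sqrt N$, such probabilities are absorbed by $Nx^{-p}$. We put $\Theta_r=\sum_{i\ge r}\delta_i\le C(r+1)^{-\chi}$. Note that $\sum_r\Theta_r=\sum_i(i+1)\delta_i<\infty$.

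We use three known results.

\medskip
\noindent{\bf Sakhanenko's Theorem} \cite{Sakhanenko}. {\it Let $U_1,\ldots,U_m$ be independent and centered, with $\tau\E[|U_i|^3e^{\tau|U_i|}]\le\E U_i^2$ for some $\tau>0$. They can be coupled with independent $g_i\sim N(0,\E U_i^2)$ so that, for an absolute constant $c>0$,}
\[
\E\exp\Big(c\tau\max_{l\le m}\Big|\sum_{i\le l}(U_i-g_i)\Big|\Big)\le1+\tau\Big(\sum_i\E U_i^2\Big)^{1/2}.
\]

\noindent{\bf Strassen's Theorem} \cite{Strassen}. {\it Let $\mu,\mu'$ be laws on a Polish metric space such that $\mu(B)\le\mu'\{\operatorname{dist}(\cdot,B)\le\varepsilon\}+\beta$ for every closed set $B$. Then there is a coupling under which the distance exceeds $\varepsilon$ with probability at most $\beta$.}

\medskip
\noindent{\bf Wick polynomials} \cite{Janson}. {\it Let $Z$ be a standard Gaussian vector, let $T$ be a tensor of order $j$ with Euclidean norm $|T|$, and let $\mathsf I_j(T)$ be the associated Wick polynomial in $Z$. For bounded measurable $f$ and $q\ge2$,}
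\begin{equation}\label{eq:wick}
\big\langle T,\nabla_y^j\,\E f(y+Z)\big\rangle=\E[f(y+Z)\mathsf I_j(T)],\qquad\|\mathsf I_j(T)\|_q\le(q-1)^{j/2}\sqrt{j!}\,|T|.
\end{equation}

Couplings are composed and extended by the gluing lemma. Conditional couplings can be chosen measurably \cite[Corollary 5.22]{Villani}.

For a centered random vector $F$, let $F^G$ be a centered Gaussian vector with the same covariance. Suppose that $F$ and $F'$ are defined on one probability space and have at most $N^2$ entries. By a union bound, the coupling $(F,F')^G$ satisfies
\begin{equation}\label{eq:gauss}
|S_I(F^G-F'^G)|\le\|S_I(F-F')\|_2\log N\qquad\text{for all }I
\end{equation}
outside a negligible event. By Lemma \ref{lem:mart}, $\zeta^G$ has the law of $z$.

Summation by parts on consecutive intervals of length $m$ gives
\begin{equation}\label{eq:abel}
\Big|\sum_ja_jw_j\Big|\le2[a]_m\max_{|I|\le m}|S_I(w)|.
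\end{equation}
Finally, let $q$ be a polynomial of degree at most $k$, and let $H'\subset H$ be integer intervals longer than a constant depending on $k$. Rescaling and the equivalence of norms on polynomials give
\begin{equation}\label{eq:poly}
\max_H|q|+|H|\max_H|\Delta q|\le\frac{C|q1_H|_2}{|H|^{1/2}},\qquad
|q1_{H'}|_2\ge c\Big(\frac{|H'|}{|H|}\Big)^{k+1/2}|q1_H|_2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:mart} and estimates for the noise}\label{sec:basic}

\begin{proof}[Proof of Lemma \ref{lem:mart}]
We have $\|\cP_i\epsilon_j\|_2\le\delta_{j-i}$, so the $\zeta_i$ are martingale differences with $\|\zeta_i\|_2\le\Theta_0$. The variables $\rho_i=\sum_{j>i}\E[\epsilon_j\mid\cF_i]$ satisfy $\|\rho_i\|_2\le\sum_{l\ge1}\Theta_l$ and $\epsilon_i-\zeta_i=\rho_{i-1}-\rho_i$. All assertions follow.
\end{proof}

For $r\ge1$, let $\xi_j^r=\E[\epsilon_j\mid e_{j-r+1},\ldots,e_j]$, and let $\xi^0=0$. By Jensen's inequality, $\xi^r$ satisfies Assumption \ref{as:noise} with the same constants. The next lemma uses the decompositions of \cite{LiuLin,LXW}.

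\begin{Lemma}\label{lem:tail}
Let $H$ be an interval with $|H|\le N^2$, and let $r\ge0$.

(a) For every $a\in\ell^2$, we have $\|\sum_ja_j(\epsilon_j-\xi_j^r)\|_p\le C\Theta_r|a|_2$. Also,
\[
\big\|\max_{I\subset H}|S_I(\epsilon-\xi^r)|\big\|_p\le C\Theta_r|H|^{1/2}.
\]

(b) Let $y\ge1$. Outside an event whose probability is at most $C|H|(r+1)^{-p/2}y^{-p}$ plus a negligible term, uniformly in $r$ and $y$,
\[
|S_I(\epsilon-\xi^r)|\le C(\log N)^3\big(y+|I|^{1/2}(r+1)^{-\chi}\big)\qquad\text{for all }I\subset H.
\]

(c) The variable $M_H=|H|^{-1/2}\max_{I\subset H}|S_I(\xi^r)|$ satisfies $\|M_H\|_p\le C$ and $\E[M_H^2;M_H>\log^4N]\lessapprox|H|^{1-p/2}$.
\end{Lemma}

\begin{proof}
(a) For fixed $i$, the variables $\xi_j^{i+1}-\xi_j^i$ are martingale differences as $j$ decreases, and their $L^p$ norms are at most $\delta_i$. Apply the inequalities of Burkholder and Doob, and sum over $i\ge r$.

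(b) We may assume that $|H|(r+1)^{-p/2}y^{-p}\le1$. Let $\rho$ run through the numbers $2^l(r+1)$, $l\ge0$. Write $\epsilon-\xi^r$ as the sum of the layers $\xi^{2\rho-1}-\xi^{\rho-1}$ with $\rho<|H|$ and a remainder. By (a), the largest interval sum of the remainder has $L^p$ norm at most $C(r+1)^{-1/2}$. It exceeds $y$ with probability at most $C(r+1)^{-p/2}y^{-p}$.

For the layer with index $\rho$, cut $H$ into pieces of length $2\rho$, the last one possibly shorter. On each piece, the largest interval sum has $L^p$ norm at most $C\rho^{1/2-\chi}\le C\rho^{-1/2}$. The probability that one of these maxima exceeds $y$ is at most $C|H|\rho^{-1-p/2}y^{-p}$, and the sum of these bounds over $\rho$ is of the permitted size.

Replace each piece sum by zero if its modulus exceeds $y$. The absolute means of the truncated sums add up to at most $C|H|\rho^{-1-p/2}y^{1-p}\le Cy$. The truncated sums are $1$-dependent, and the variances of those inside $I$ add up to at most $C|I|\rho^{-2\chi}$. Apply Bernstein's inequality to the even and the odd pieces separately. Outside a negligible event, the total over the pieces inside $I$ is at most $C(\log N)^2(y+|I|^{1/2}\rho^{-\chi})$ for every $I$. The two incomplete pieces add at most $2y$, and there are $O(\log N)$ layers.

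(c) The moment bound follows from (a). Apply (b) with $r$ and with $0$, taking $y=t|H|^{1/2}$ for $t\ge1$. This bounds $\Prob(M_H>t\log^4N)$ by $C|H|^{1-p/2}t^{-p}$ plus a negligible term. Integrate this bound for $t\le|H|^{1/2}$, and use $\|M_H\|_p\le C$ for larger $t$.
\end{proof}

From now on, $r=\lceil x^2\rceil$ and $\xi=\xi^r$. Note that $r\ge N^{2/p}$.

\begin{Lemma}\label{lem:stein}
Let $p\ge4$, and let $F_1,\ldots,F_j$ be finite real linear combinations of the variables $\xi_l$, with coefficients bounded by $M$.

(a) We have $\|\cP_iF_\alpha\|_4\le\|\cD_iF_\alpha\|_4\le CM$. For a finite set $\mathcal I$, the variable $\Gamma_{\alpha\beta}=\sum_{i\in\mathcal I}\cP_iF_\alpha\,\cD_iF_\beta$ has mean $\sum_{i\in\mathcal I}\E[\cP_iF_\alpha\,\cP_iF_\beta]$ and variance at most $CM^4|\mathcal I|$.

(b) Suppose that the coefficients of each $F_\alpha$ are supported in an interval of length $R\ge r$, and that $M\le CR^{-1/2}$. If all partial derivatives of $f$ of order at most three are bounded by one, then $|\E f(F)-\E f(F^G)|\le Cj^3R^{-1/2}$.
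\end{Lemma}

\begin{proof}
(a) Only the variance needs an argument. Resampling the pair $(e_l,\widehat e_l)$ changes each of $\cD_i\xi_t$ and $\cP_i\xi_t$ by at most $2\min(\delta_{t-i},\delta_{t-l})$ in $L^4$, and there is no change if $t<\max(i,l)$. Summing over $t$, we see that $\cD_iF_\beta$ and $\cP_iF_\alpha$ change by at most $2M\Theta_{|i-l|}$. The Efron--Stein inequality gives
\[
\Var\Gamma_{\alpha\beta}\le CM^4\sum_l\Big(\sum_{i\in\mathcal I}\Theta_{|i-l|}\Big)^2\le CM^4|\mathcal I|.
\]

(b) Let $\mathcal I$ consist of the at most $2R$ sites on which $F_\alpha$ depends. The variable $\cP_iF_\alpha$ is orthogonal to every function that does not involve $e_i$. If the first and second partial derivatives of $g$ are bounded by one, Taylor's formula gives
\begin{align*}
\E[F_\alpha g(F)]&=\sum_{i\in\mathcal I}\E\big[\cP_iF_\alpha\,(g(F)-g(F^{(i)}))\big]\\
&=\sum_\beta\E[\Gamma_{\alpha\beta}\,\partial_\beta g(F)]+O(j^2R^{-1/2}).
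\end{align*}
By (a), we may replace $\Gamma_{\alpha\beta}$ by $\Cov(F_\alpha,F_\beta)$ within the same error. Now differentiate $\E f(F\cos t+F^G\sin t)$ on $[0,\pi/2]$, with $F^G$ independent of $F$. By the last identity and Gaussian integration by parts, the covariance terms cancel and the derivative is $O(j^3R^{-1/2})$.
\end{proof}

\subsection{A Gaussian summand in the local moments}\label{sec:summand}

In Sections \ref{sec:summand}--\ref{sec:proofb} we work under the hypotheses of Proposition \ref{prop:coupling}(b).

Divide the positive integers into \emph{cells} of length $4r$. A \emph{group} consists of $h_1=\lceil\log^3N\rceil$ consecutive cells, and a \emph{block} consists of $h_2$ consecutive groups, where $h_2\lessapprox1$ is chosen below. The length of a block is $R=4rh_1h_2$. We consider only blocks inside $[1,N^2]$.

On each block, choose an orthonormal basis of the real polynomials of degree at most $k$, and extend these sequences by zero. Denote the resulting orthonormal system by $\{b_\alpha\}$. We identify a coordinate vector $(y_\alpha)$ with the sequence $\sum_\alpha y_\alpha b_\alpha$.

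We begin by modifying one innovation in each cell. By Lemma \ref{lem:mart}, the second quarter of each cell contains a site $\iota$ with $v_\iota\ge c_0/2$. Fix one and call it the \emph{seed} of the cell. Represent $e_\iota$ as $e_\iota^{\sigma_\iota}$, where $e_\iota^+$ and $e_\iota^-$ are independent copies and $\sigma_\iota$ is an independent symmetric sign. Let $\mathcal B$ be generated by the pairs $(e^+_\iota,e^-_\iota)$ and the innovations at all other sites. Each $\xi_j$ involves at most one seed, so
\[
\xi=\E[\xi\mid\mathcal B]+\sum_\iota\sigma_\iota\eta_\iota .
\]
Here $\eta_\iota$ is a $\mathcal B$-measurable sequence supported in $[\iota,\iota+r)$. It depends only on the first three quarters of its cell, and $2\eta_\iota$ has the law of $\cD_\iota\xi$. Put
\[
\bar\eta_\iota=\sum_j\eta_\iota(j),\qquad\eta^*_\iota=\sum_j(1+j-\iota)|\eta_\iota(j)| .
\]
Then $\|\bar\eta_\iota\|_4\le\|\eta_\iota^*\|_4\le C$. Moreover,
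\begin{equation}\label{eq:zeta}
\sup_i\Big\|\sum_j\cP_i\xi_j-\zeta_i\Big\|_2\le\sum_{l\ge0}\min(2\delta_l,\Theta_r)\longrightarrow0\qquad(r\to\infty).
\end{equation}
Hence $4\E\bar\eta_\iota^2\ge\|\sum_j\cP_\iota\xi_j\|_2^2\ge c_0/4$. By the Paley--Zygmund and Markov inequalities, there are constants $c_1,C_1>0$ such that the event $\{|\bar\eta_\iota|\ge c_1,\ \eta_\iota^*\le C_1\}$ has probability at least $c$. On this event we call the seed \emph{active}.

With new independent standard Gaussian variables $g_\iota$ and $z'_j$, define
\[
\xi'=\xi+\sum_{\iota\text{ active}}(g_\iota-\sigma_\iota)\eta_\iota,\qquad\widetilde\xi=\xi'+N^{-2}z'.
\]
Conditioning on $\mathcal B$ shows that $\xi'$ is centered and has the same covariance as $\xi$. Let $Y_\alpha=\langle\xi,b_\alpha\rangle$ and $\widetilde Y_\alpha=\langle\widetilde\xi,b_\alpha\rangle$, and put $J=\lceil\log^2N\rceil$.

\begin{Lemma}\label{lem:summand}
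There are $h_2\lessapprox1$, a number $L$ with $J\le L\lessapprox1$, and $\lambda\in[1/L,1]$ such that a copy of $\widetilde Y$ can be written as
\[
\widetilde Y=\overline Y+\lambda Z+Q-\E Q,
\]
with the following properties.

(i) The vector $Z$ is standard Gaussian and independent of $\overline Y$. The restrictions of $(\overline Y,Z,Q)$ to successive blocks form a $1$-dependent sequence.

(ii) The vector $\overline Y$ is centered and $|\overline Y_\alpha|\le L$. For $3\le j\le J$, every joint cumulant of order $j$ of its coordinates has modulus at most $R^{-1/2}L^j$.

(iii) For every $\alpha$, $\E Q_\alpha^2+\E|Q_\alpha|+\Prob(Q_\alpha\ne0)\lessapprox R^{1-p/2}$.
\end{Lemma}

\begin{proof}
Let $\cG$ be generated by the innovations in $(-r,0]$ and in the last quarters of all cells. Given $\cG$, the restrictions of $\xi'$ to different cells are independent. The conditional law on a cell depends only on its own last quarter and on the quarter just before the cell.

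\medskip
\emph{Step 1: one cell.} We claim that there are $C_2,c>0$ with the following property. If a real sequence $q$ satisfies $M/2\le|q|\le M$ and $|\Delta q|\le M/r$ on a cell $H$, where $M\ge C_2r^{-1/2}$, then
\begin{equation}\label{eq:cell}
\E\Big|\E\Big[\exp\Big(\ii\sum_{j\in H}q_j\xi'_j\Big)\Bigm|\cG\Big]\Big|\le1-c .
\end{equation}

Let $F=\sum_{j\in H}q_j\xi_j$, and let $\mathcal I$ be the second quarter of $H$. By \eqref{eq:zeta} and the bound on $\Delta q$, we have $\|\cP_iF-q_i\zeta_i\|_2=o(M)$ uniformly for $i\in\mathcal I$. Lemma \ref{lem:mart} then gives
\[
\sigma^2:=\sum_{i\in\mathcal I}\|\cP_iF\|_2^2\ge cM^2r .
\]
Let $U$ be $\cG$-measurable with $|U|\le1$. For $i\in\mathcal I$, the variable $Ue^{\ii F^{(i)}}$ does not involve $e_i$. Therefore, with $\Gamma=\sum_{i\in\mathcal I}\cP_iF\,\cD_iF$,
\[
\E\Big[Ue^{\ii F}\sum_{i\in\mathcal I}\cP_iF\Big]=\sum_{i\in\mathcal I}\E\big[U\,\cP_iF\,(e^{\ii F}-e^{\ii F^{(i)}})\big]=\ii\,\E[\Gamma Ue^{\ii F}]+O(rM^3).
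\]
The left side has modulus at most $\sigma$. By Lemma \ref{lem:stein}(a),
\[
\sigma^2|\E[Ue^{\ii F}]|\le\sigma+CM^2\sqrt r+CrM^3 .
\]
Replacing $\xi$ by $\xi'$ changes $F$ by at most $CM$ in $L^1$. Taking the supremum over $U$, we bound the left side of \eqref{eq:cell} by $C\big((M\sqrt r)^{-1}+r^{-1/2}+M\big)$. This is at most $1/2$ if $C_2$ is large and $M\le c_2$, for a small constant $c_2$.

If $M>c_2$ and the seed is active, then $|\langle q,\eta_\iota\rangle|\ge Mc_1/2-MC_1/r\ge c$. Integrating first in $g_\iota$ produces a factor at most $e^{-c^2/2}$ on an event of probability at least $c$. This proves \eqref{eq:cell}.

\medskip
\emph{Step 2: one group.} Let $T\in\mathbb R^{k+1}$ be the coordinate vector of $\widetilde\xi$ in an orthonormal basis of the polynomials of degree at most $k$ on a group. Let $\phi$ be its conditional characteristic function given $\cG$. We have $\langle\theta,T\rangle=\sum_jq_j\widetilde\xi_j$, where $q$ is a polynomial on the group with $|q|_2=|\theta|$.

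If $|\theta|\ge2C_2\sqrt{h_1}$, then $M=\max|q|\ge C_2r^{-1/2}$. By \eqref{eq:poly}, Step 1 applies to at least $ch_1$ consecutive cells around a point where $|q|=M$. The conditional characteristic functions of alternate cells are independent random variables. Hence
\[
\E|\phi(\theta)|\le e^{-ch_1}\exp\big(-|\theta|^2/(2N^4)\big),\qquad|\theta|\ge2C_2\sqrt{h_1}.
\]
It follows that $\E\int|\theta||\phi(\theta)|\,d\theta\lessapprox1$. Also $\E|T|^2\le C$, by Lemma \ref{lem:tail}(a).

By Markov's inequality and Fourier inversion, with probability at least $1/2$ the conditional density of $T$ has Lipschitz constant $\lessapprox1$ and $\E[|T|^2\mid\cG]\le C$. Call the group \emph{good} in this case. The conditional density of a good group gives mass at least $1/2$ to a fixed ball, so it exceeds a positive constant somewhere. It is therefore at least $c$ on a ball of deterministic radius $\varrho\gtrapprox1$, whose center $y$ we choose measurably from a countable dense set.

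Put $\lambda_0=\varrho/\log N$ and $\beta=c\lambda_0^{k+1}$, with $c$ small. The conditional law of $T$ for a good group dominates $\beta$ times the law of $y+\lambda_0Z^\circ$ given $|Z^\circ|\le\log N$, where $Z^\circ$ is standard Gaussian in $\mathbb R^{k+1}$.

\medskip
\emph{Step 3: one block.} Given $\cG$, generate the vectors $T$ of the groups independently, as follows. For a good group, toss a coin with success probability $\beta$. On success, use the conditioned Gaussian law of Step 2, and on failure use the normalized remainder. For any other group, record a failure and use the conditional law of $T$.

The successes of alternate groups are independent, and each has probability at least $\beta/2$. Take $h_2=\lceil\beta^{-1}\log^2N\rceil$. Then every block contains a success, outside a negligible event.

The restriction of $\widetilde Y$ to a block is a sum of terms $BT$, one for each group, with deterministic square matrices $B$. By \eqref{eq:poly}, $BB^\top\ge ch_2^{-2k-1}\mathrm{Id}$. Put $\lambda^2=c\lambda_0^2h_2^{-2k-1}$. For each block, take new independent standard Gaussian vectors $Z$ and $Z'$ in $\mathbb R^{k+1}$. For the first successful group of the block, define $Z^\circ$ by
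\[
\lambda_0BZ^\circ=\lambda Z+(\lambda_0^2BB^\top-\lambda^2\mathrm{Id})^{1/2}Z' .
\]
Given $\cG$ and the coins, $Z^\circ$ is standard Gaussian. For this group, use $T=y+\lambda_0Z^\circ$ if $|Z^\circ|\le\log N$, and a fresh sample from the conditioned law otherwise.

Let $Y'$ be the sum of $By$, the term involving $Z'$, and the terms of the other groups in the block. Put $Y'=0$ on a block with no success. Collect these vectors over all blocks. Then $Z$ is independent of $Y'$, and $\widetilde Y=Y'+\lambda Z$ outside a negligible event. The construction on a block uses only independent data attached to that block and the preceding one, so $(\widetilde Y,Y',Z)$ is $1$-dependent across blocks.

\medskip
\emph{Step 4: truncation.} Define
\[
Y''_\alpha=Y'_\alpha1\{|Y'_\alpha|\le\log^5N\},\qquad\overline Y=Y''-\E Y'',\qquad Q=\widetilde Y-\lambda Z-Y''.
\]
This gives the asserted decomposition and (i). Outside a negligible event, $Q_\alpha$ is either zero or of modulus at least one, and
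\[
|Q_\alpha|\le2|\widetilde Y_\alpha|\,1\{|\widetilde Y_\alpha|>\tfrac12\log^5N\}.
\]
A block $H$ contains $h_1h_2\lessapprox1$ seeds. In the original definition of $\widetilde Y$, \eqref{eq:poly} therefore gives
\begin{equation}\label{eq:YY}
\|\widetilde Y_\alpha-Y_\alpha\|_4\lessapprox R^{-1/2},
\end{equation}
and $|\widetilde Y_\alpha|\le CM_H+1$ outside a negligible event. Since $\|\widetilde Y_\alpha\|_4+\|Q_\alpha\|_4\lessapprox1$, negligible events contribute negligibly to the second moments. Lemma \ref{lem:tail}(c) now gives (iii).

\medskip
\emph{Step 5: cumulants.} Put $W=\overline Y+\lambda Z$ and $b=\log^6N$. Let $\vartheta$ be a smooth function that equals the identity on $[-b,b]$, satisfies $|\vartheta(y)|\le\min(|y|,2b)$, and has its first three derivatives bounded by a constant. For $j\le J$, apply Lemma \ref{lem:stein}(b) to $(Y_{\alpha_1},\ldots,Y_{\alpha_j})$ and the function $\prod_i\vartheta(y_i)$. Together with \eqref{eq:YY} and (iii), this gives
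\[
\Big|\E\prod_{i\le j}\vartheta(W_{\alpha_i})-\E\prod_{i\le j}\vartheta(Y^G_{\alpha_i})\Big|\lessapprox(Cb)^jR^{-1/2},
\]
uniformly in $j$ and the indices. The coordinates of $W$ and $Y^G$ have $L^{2J}$ norms at most $b$ and exceed $b$ in modulus with negligible probability. Removing $\vartheta$ therefore costs $b^j$ times a negligible quantity.

Thus, for some $\Lambda\lessapprox1$, the mixed moments of order $j\le J$ of $W$ and $Y^G$ are bounded by $\Lambda^j$ and differ by at most $R^{-1/2}\Lambda^j$. A cumulant of order $j$ is a sum of at most $j^j$ products of moments, with coefficients bounded by $j^j$. The cumulants of $W$ and $Y^G$ consequently differ by at most $R^{-1/2}(J^3\Lambda)^j$. For $j\ge3$, those of $Y^G$ vanish and those of $W$ equal those of $\overline Y$. Take $L=\max(J^3\Lambda,\,b,\,1/\lambda)$.
\end{proof}

\subsection{Transport to the Gaussian law}\label{sec:transport}

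Let $n_l=2^l\lceil L^9\rceil$. Let $l_*\ge0$ be the least integer for which $N'=n_{l_*}R\ge N$. Then $N'\lessapprox N$, and we restrict all sequences to $[1,N']$.

For $0\le l\le l_*$, divide $[1,N']$ into \emph{level-$l$ intervals} of $n_l$ blocks each. Let $V_l$ be the space of sequences that are real polynomials of degree at most $k$ on each level-$l$ interval, and let $V_{l_*+1}=\{0\}$. These spaces decrease with $l$ and lie in the span of $\{b_\alpha\}$. Let $\Pi_l$ be the orthogonal projection onto $V_l$, and write $\Pi=\Pi_0$. By \eqref{eq:poly},
\begin{equation}\label{eq:coord}
|\langle w,b_\alpha\rangle|\le Cn_l^{-1/2}|w|_2,\qquad w\in V_l .
\end{equation}

\begin{Lemma}\label{lem:transport}
Let $W=\overline Y+\lambda Z$ be as in Lemma \ref{lem:summand}. Then $W$ and $W^G$ can be coupled so that $\max_I|S_I(\Pi W-\Pi W^G)|\lessapprox1$ outside a negligible event.
\end{Lemma}

\begin{proof}
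For $l<l_*$, the space $V_l\ominus V_{l+1}$ has an orthonormal basis $\mathcal H_l$ with $k+1$ vectors supported in each level-$(l+1)$ interval. These vectors have sum zero. Let $\mathcal H_{l_*}$ be an orthonormal basis of $V_{l_*}$. Define a norm on $V_0$ by
\[
|w|_\diamond=\max_{0\le l\le l_*}\ \max_{h\in\mathcal H_l}\ (n_lR)^{1/2}|\langle w,h\rangle| .
\]
For each $I$ and $l$, at most $2(k+1)$ vectors $h\in\mathcal H_l$ have $S_I(h)\ne0$, and $|S_I(h)|\le(2n_lR)^{1/2}$. Hence $|S_I(w)|\le C|w|_\diamond\log N$. It suffices to find a coupling with $|\Pi W-\Pi W^G|_\diamond\lessapprox1$ outside a negligible event.

\medskip
\emph{Step 1: cumulant expansion.} For a bounded smooth function $g$ with bounded derivatives, let $\|g\|_{(i)}$ be the largest supremum norm of a partial derivative of order $i$. Put $A_0=(k+1)(2J+1)L$. Let $U$ be a bounded function of the coordinates of $\overline Y$ in $m$ consecutive blocks, where $m+2i\le2J+1$. We claim that there is a differential operator $\mathcal L$ of order less than $i$, with constant coefficients and independent of $g$, such that
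\begin{equation}\label{eq:expand}
\big|\E[Ug(\overline Y)]-\E\mathcal Lg(\overline Y)\big|\le\|U\|_\infty(3A_0)^i\|g\|_{(i)} .
\end{equation}

For $i=0$, take $\mathcal L=0$. For $i\ge1$, let $Y^\circ$ be the restriction of $\overline Y$ to the $m$ blocks and their two neighbors. By $1$-dependence,
\[
\E[(U-\E U)\,g(\overline Y-Y^\circ)]=0 .
\]
Expand $g(\overline Y-Y^\circ)$ about $\overline Y$ to order $i-1$. The term of order zero is $\E[Ug(\overline Y)]-\E U\,\E g(\overline Y)$, and the remainder is at most $2\|U\|_\infty A_0^i\|g\|_{(i)}/i!$. The term of order $j\ge1$ is a sum of expressions $\E[U'\partial_{\alpha_1\cdots\alpha_j}g(\overline Y)]$. Each $U'$ depends on at most $m+2$ consecutive blocks, and the norms $\|U'\|_\infty$ add up to at most $2\|U\|_\infty A_0^j/j!$. Apply the induction hypothesis with $i-j$ to these expressions. Since $2\sum_{j\ge1}3^{-j}/j!<1$, this proves \eqref{eq:expand}.

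Take $U=\overline Y_\alpha$ and $i=J$. Using $g=e^{\ii\langle\theta,\cdot\rangle}$ and letting $\theta\to0$, we see that the symbol of $\mathcal L$ is the Taylor polynomial of degree $J-1$ of $\E[\overline Y_\alpha e^{\ii\langle\theta,\overline Y\rangle}]/\E e^{\ii\langle\theta,\overline Y\rangle}$. If $\kappa_j$ denotes the symmetric tensor of cumulants of order $j$ of $\overline Y$, this means that
\begin{equation}\label{eq:symbol}
\mathcal L=\sum_{j=2}^J\frac1{(j-1)!}\sum_{\alpha_2,\ldots,\alpha_j}\kappa_j(\alpha,\alpha_2,\ldots,\alpha_j)\,\partial_{\alpha_2\cdots\alpha_j}.
\end{equation}

\medskip
\emph{Step 2: interpolation.} Take $\overline Y$, $\overline Y^G$ and $Z$ independent. For $0\le t\le\pi/2$, put
\[
F_t=\overline Y\cos t+\overline Y^G\sin t,\qquad\Xi_t=\Pi(F_t+\lambda Z).
\]
Then $\Xi_0=\Pi W$, and $\Xi_{\pi/2}$ has the law of $\Pi W^G$. Let $f$ be bounded and Lipschitz on $V_0$, with Euclidean Lipschitz constant $\Lip f$, and put $g(y)=\E f(\Pi y+\lambda\Pi Z)$. By \eqref{eq:coord}, $|\Pi b_\alpha|_2\le Cn_0^{-1/2}$. Hence \eqref{eq:wick} gives
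\[
\|g\|_{(J+1)}\le\lambda^{-J}\sqrt{J!}\,(Cn_0^{-1/2})^J\Lip f\le(CL^{-3})^J\Lip f .
\]

Differentiate $\E f(\Xi_t)=\E g(F_t)$. Apply \eqref{eq:expand} and \eqref{eq:symbol} to the terms containing the factor $\overline Y_\alpha$, and Gaussian integration by parts to those containing $\overline Y^G_\alpha$. The terms with $j=2$ cancel. Since $3A_0\le CL^2$, we obtain
\begin{equation}\label{eq:derivative}
\frac{d}{dt}\E f(\Xi_t)=\sum_{j=3}^Jc_j(t)\,\E\langle\kappa_j,\nabla^jg(F_t)\rangle+O\big(N'L(C/L)^J\Lip f\big),
\end{equation}
where $c_j(t)=-\sin t\,(\cos t)^{j-1}/(j-1)!$. The coefficient of $\Lip f$ is negligible.

\medskip
\emph{Step 3: the velocity.} The tensor $\nabla^jg$ is unchanged by $\Pi^{\otimes j}$, and
\[
\Pi^{\otimes j}=\sum_{l=0}^{l_*}\big(\Pi_l^{\otimes j}-\Pi_{l+1}^{\otimes j}\big)=\sum_{l=0}^{l_*}\sum_{i=0}^{j-1}\Pi_l^{\otimes i}\otimes(\Pi_l-\Pi_{l+1})\otimes\Pi_{l+1}^{\otimes(j-1-i)} .
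\]
Both $\kappa_j$ and $\nabla^jg$ are symmetric. In their inner product we may therefore move the factor $\Pi_l-\Pi_{l+1}$ to the first position. We apply \eqref{eq:wick} in the other $j-1$ positions, which gives
\[
\E\langle\kappa_j,\nabla^jg(F_t)\rangle=\E\langle\nabla f(\Xi_t),\mathbf v_j\rangle .
\]
Here $\mathbf v_j\in V_0$ is defined by
\[
\langle\mathbf v_j,h\rangle=\lambda^{1-j}\sum_{i=0}^{j-1}\mathsf I_{j-1}\Big(\big(\Pi_l^{\otimes i}\otimes\Pi_{l+1}^{\otimes(j-1-i)}\big)\kappa_j[h]\Big),\qquad h\in\mathcal H_l,
\]
and $\kappa_j[h]$ is the contraction of $\kappa_j$ with $h$ in the first position. The point of the rearrangement is that a coefficient at level $l$ involves only the space $V_l$, and no finer level.

Each tensor in the last sum has norm at most $|\Pi_l^{\otimes(j-1)}\kappa_j[h]|$. To estimate this norm, choose an orthonormal basis of $V_l$ whose vectors are supported in single level-$l$ intervals. By $1$-dependence, $\kappa_j(\alpha_1,\ldots,\alpha_j)$ vanishes unless all its indices lie within $j-1$ blocks of $\alpha_1$. Since $j\le n_l$, at most $4(k+1)$ basis vectors contribute in each position. The vector $h$ has at most $2(k+1)n_l$ nonzero coordinates. By \eqref{eq:coord} and Lemma \ref{lem:summand}(ii), each entry of the tensor is thus bounded by
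\[
Cn_l\,(Cj)^{j-1}R^{-1/2}L^j\,(Cn_l^{-1/2})^j .
\]
As $j\le J\le L$, the norm is at most $(CL^2)^jR^{-1/2}n_l^{1-j/2}$. Now \eqref{eq:wick} gives
\[
(n_lR)^{1/2}\|\langle\mathbf v_j,h\rangle\|_J\le(CL^4)^jn_l^{(3-j)/2}\le CL^{12}(CL^{-1/2})^{j-3}.
\]

Put $\mathbf v(t)=\sum_{j=3}^Jc_j(t)\mathbf v_j$. There are at most $N'$ vectors $h$, and $(N')^{1/J}\le C$. Hence $\||\mathbf v(t)|_\diamond\|_J\le C_3L^{12}$ for a constant $C_3$. With $\varepsilon=2C_3L^{12}$, it follows that
\begin{equation}\label{eq:speed}
\E\big(|\mathbf v(t)|_\diamond-\varepsilon\big)_+\le\varepsilon\,2^{-J},
\end{equation}
which is negligible.

\medskip
\emph{Step 4: the coupling.} Let $\Psi$ be smooth and nonincreasing, with $\Psi=1$ on $(-\infty,0]$, $\Psi=0$ on $[1,\infty)$ and $|\Psi'|\le2$. For a nonempty closed set $B\subset V_0$, define
\[
f_t(w)=\Psi\big(\operatorname{dist}_\diamond(w,B)-\varepsilon t\big).
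\]
Then $\Lip f_t\le2\sqrt{N'}$. For almost every $w$ and every $\mathbf v\in V_0$,
\[
\partial_tf_t(w)+\langle\nabla f_t(w),\mathbf v\rangle\ge-2\big(|\mathbf v|_\diamond-\varepsilon\big)_+ .
\]
The vector $\Xi_t$ has a density on $V_0$ that is smooth in $(t,w)$. By \eqref{eq:derivative} and \eqref{eq:speed}, $\frac d{dt}\E f_t(\Xi_t)\ge-\beta_N$, where $\beta_N$ is negligible and does not depend on $t$ or $B$. Integration gives
\[
\Prob(\Xi_0\in B)\le\Prob\big(\operatorname{dist}_\diamond(\Xi_{\pi/2},B)\le1+2\varepsilon\big)+2\beta_N .
\]
Strassen's theorem completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:coupling}(b)}\label{sec:proofb}

For a sequence $w$ on $[1,N']$, put
\[
|w|_*=\max_I\frac{|S_I(w)|}{1+\omega|I|^{1/2}} .
\]
On a level-$0$ interval $H$, we have $S_H(\Pi w)=S_H(w)$. Summation by parts and \eqref{eq:poly} give
\begin{equation}\label{eq:proj}
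\max_H|\Pi w|\le C|H|^{-1}\max_{I\subset H}|S_I(w)| .
\end{equation}
Together these facts imply $|\Pi w|_*\le C|w|_*$.

For random sequences, write $F\sim F'$ if their laws can be coupled so that $|\Pi(F-F')|_*\lessapprox1$ outside an event of probability $\lessapprox Nx^{-p}$. A bounded number of such relations can be composed. With $W=\overline Y+\lambda Z$, we verify that
\[
\epsilon\sim\xi\sim\widetilde\xi\sim W\sim W^G\sim z .
\]

The relation $\epsilon\sim\xi$ is Lemma \ref{lem:tail}(b) with $y=1$.

For $\xi\sim\widetilde\xi$, condition on $\mathcal B$ and on the signs of the inactive seeds. For active seeds, the variables $\sigma_\iota\bar\eta_\iota$ are independent and bounded by $C_1$. Sakhanenko's theorem couples them with $g_\iota\bar\eta_\iota$ so that all partial sums differ by at most $\log^2N$, outside a negligible event. This choice of the joint law changes neither the law of $\xi$ nor that of $\xi'$. An interval $I$ cuts the supports of at most two sequences $\eta_\iota$. These terms and $N^{-2}z'$ add $O(\log N)$ to $S_I(\xi-\widetilde\xi)$, outside a negligible event.

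For $\widetilde\xi\sim W$, note that $\Pi\widetilde\xi=\Pi\widetilde Y$. By Lemma \ref{lem:summand}(iii), $Q=0$ outside an event of probability $\lessapprox N'R^{-p/2}\lessapprox Nx^{-p}$. When $Q=0$, we have $W-\widetilde Y=\E Q$. Since $|I|\lessapprox N\le x^p$,
\[
|S_I(\E Q)|\lessapprox|I|\,R^{-1/2}R^{1-p/2}\le|I|\,x^{1-p}\lessapprox|I|^{1/2}x^{1-p/2}.
\]

The relation $W\sim W^G$ is Lemma \ref{lem:transport}.

For $W^G\sim z$, we use \eqref{eq:gauss}. By $1$-dependence and Bessel's inequality,
\[
\Var S_I(Q)\lessapprox R^{1-p/2}\sum_\alpha S_I(b_\alpha)^2\le x^{2-p}|I|,
\]
so $W^G\sim\widetilde Y^G$. The vector $\Pi\widetilde Y^G$ has the law of $\Pi(\xi^G+N^{-2}z')$, so $\widetilde Y^G\sim\xi^G$. Lemmas \ref{lem:mart} and \ref{lem:tail}(a) give
\begin{equation}\label{eq:xizeta}
\|S_I(\xi-\zeta)\|_2\le C\big(1+x^{-2\chi}|I|^{1/2}\big),
\end{equation}
and hence $\xi^G\sim z$.

Take a coupling that realizes $\epsilon\sim z$. By \eqref{eq:abel},
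\[
\Big|\sum_ja_j\,\big(\Pi(\epsilon-z)\big)_j\Big|\lessapprox(1+\omega\sqrt m)[a]_m
\]
for all $a$ and $m$, outside the exceptional event.

It remains to treat $w=(\mathrm{Id}-\Pi)(\epsilon-z)$. A level-$0$ interval $H$ has length $\lessapprox x^2$. Apply Lemma \ref{lem:tail}(b) on $[1,N']$, with $0$ in place of $r$ and with $y=x$, and use a Gaussian tail bound for $z$. By \eqref{eq:proj}, we obtain $\max_{I\subset H}|S_I(w)|\lessapprox x$ for all such $H$, outside an event of probability $\lessapprox Nx^{-p}$.

Let $0\le l\le k$. Let $q$ be the polynomial of degree at most $l$ that agrees with $a$ at the first $l+1$ points of $H$. The differences of $a-q$ of order at most $l$ vanish at the left endpoint of $H$, so
\[
\sum_{j\in H}|\Delta(a-q)_j|\le|H|^l\sum_{j\in H}|\Delta^{l+1}a_j| .
\]
The sequence $w$ is orthogonal to $q$ on $H$, and $S_H(w)=0$. Summation by parts therefore gives
\[
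\Big|\sum_{j\in H}a_jw_j\Big|=\Big|\sum_{j\in H}(a_j-q_j)w_j\Big|\lessapprox x^{2l+1}\sum_{j\in H}|\Delta^{l+1}a_j| .
\]
Summing over $H$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:coupling}(a)}\label{sec:proofa}

We use the two-step conditioning of \cite{BLW}. Cover $[1,N]$ by the intervals $I_i=((i-1)r,ir]$, $1\le i\le3\lceil N/(3r)\rceil$, and let $\mathbf e_i$ be the vector of innovations in $I_i$. Put $b=r^{1/2}\log^4N$. Let $B_i$ be the centered version of $S_{I_i}(\xi)1\{|S_{I_i}(\xi)|\le b\}$. It is a function of $(\mathbf e_{i-1},\mathbf e_i)$.

By Lemma \ref{lem:tail}(c), all interval sums of $\xi$ inside the intervals $I_i$ are at most $b$ in modulus, outside an event of probability $\lessapprox Nx^{-p}$. The same lemma shows that the moduli of the centering constants add up to $\lessapprox Nx^{1-p}\le x$. It also shows, by $1$-dependence, that the partial sums of $S_{I_i}(\xi)-B_i$ have variances $\lessapprox Nx^{2-p}\le x^2$.

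Let $U_i=(B_{3i-2}+B_{3i-1}+B_{3i})/b$. Given all the vectors $\mathbf e_{3i}$, the $U_i$ are independent and bounded by $6$, and $B_{3i-2}$ is independent of $B_{3i}$. The conditional mean and variance of $U_i$ therefore have the forms $m_i+m_i'$ and $w_i+w_i'$. The unprimed terms are bounded functions of $\mathbf e_{3i-3}$, the primed terms are bounded functions of $\mathbf e_{3i}$, and $m_i,m_i'$ are centered. Since $w_i$ and $w_i'$ are independent and have a nonnegative sum, moving a constant from one to the other makes both nonnegative.

With independent standard Gaussian variables $g_i$ and $g_i'$, put
\[
A_i=m_i+\sqrt{w_i}\,g_i,\qquad A_i'=m_i'+\sqrt{w_i'}\,g_i',\qquad A_0'=0 .
\]
The sequences $(U_i)$ and $(A_i+A_i')$ have the same covariance. Sakhanenko's theorem, applied conditionally, couples their partial sums within $\log^2N$ outside a negligible event.

The variables $A_{i-1}'+A_i$ are independent and centered. They satisfy Sakhanenko's condition with a constant $\tau$, because $\E[|m+sg|^3e^{|m+sg|}]\le C(m^2+s^2)$ for bounded $m,s$ and standard Gaussian $g$. Apply the theorem a second time. The two ways of grouping the terms change a partial sum by a single $A_i'$, and these variables and their Gaussian counterparts are $O(\log N)$ outside a negligible event. We obtain a coupling of $U$ and $U^G$ whose partial sums differ by $\lessapprox1$ outside a negligible event.

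By the truncation estimates and \eqref{eq:gauss}, we can now couple $\xi$ and $\xi^G$ so that their partial sums differ by $\lessapprox x$ at the multiples of $3r$. Between consecutive multiples, both partial sums vary by $\lessapprox x$. Lemma \ref{lem:tail}(b) with $y=1$, together with \eqref{eq:gauss} and \eqref{eq:xizeta}, gives a coupling with
\[
|S_I(\epsilon-z)|\lessapprox x+x^{-2\chi}|I|^{1/2}\qquad\text{for all }I\subset[1,N],
\]
outside an event of probability $\lessapprox Nx^{-p}$. The assertion follows from \eqref{eq:abel}. \qed

\subsection{Proofs of Propositions \ref{prop:main} and \ref{prop:zero}}\label{sec:proofmain}

We may assume that $n$ is large. Let $\mathsf B_k$ be the cardinal B-spline of degree $k$, which is supported in $[0,k+1]$, bounded by one and positive in the interior. For a kernel $g$ of order $k\ge1$ and $\tau>0$,
\begin{equation}\label{eq:spline}
\sum_{l=0}^{k+1}(-1)^{k+1-l}\binom{k+1}{l}g(y+l\tau)=\tau^k\int\mathsf B_k\Big(\frac{v-y}{\tau}\Big)\,dg^{(k)}(v).
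\end{equation}
In particular, the modulus of the left side is at most $\tau^k$ times the variation of $g^{(k)}$ on $[y,y+(k+1)\tau]$. This bound also holds for $k=0$.

Let $\vartheta_0$ be a smooth function with values in $[0,1]$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. For $0\le t\le\sqrt n$ and $s\in[s_*,s^*]$, put
\[
a_j=\overline{\varphi\Big(\frac{t_j-t}{s}\Big)}\,\vartheta_0\Big(\frac{t_j-t}{\sqrt n}\Big).
\]
These weights are supported in $(-n,2n]$. With $m=\lceil\sqrt n\rceil$, Definition \ref{def:kernel}, the Leibniz rule and \eqref{eq:spline} give
\[
[a]_m\le C,\qquad|\Delta^{k+1}a|_1\le Cn^{-k/2}.
\]

The part of $n^{1/4}X_\epsilon(t,s)$ removed by $\vartheta_0$ is bounded, uniformly in $t$ and $s$, by
\[
Cn\sum_{j\in\mathbb Z}\frac{|\epsilon_j|}{(n+|j|)^2}.
\]
This variable has bounded mean. Its variance is $O(1/n)$, by Lemma \ref{lem:tail}(a) applied to $|\epsilon_j|-\E|\epsilon_j|$. It is therefore bounded by a constant outside an event of probability $O(1/n)$. The same holds for $z$. We now apply Proposition \ref{prop:coupling} with $N=3n$, after a shift of the indices.

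\medskip
\emph{Proposition \ref{prop:main}(a).} Take $x=un^{1/4}\in[n^{1/8},n^{1/4}]$. If $x^p<n$, there is nothing to prove. Otherwise $x^{-2\chi}\le n^{-1/4}$ and $x^{1-p/2}\le xn^{-1/2}\le n^{-1/4}$, so $\omega\sqrt m\le C$. Proposition \ref{prop:coupling}(b) gives
\[
\sup_{t,s}|X_\epsilon-X_z|\lessapprox n^{-1/4}\big(1+x^{2k+1}n^{-k/2}\big)=n^{-1/4}+u^{2k+1},
\]
outside an event of probability $\lessapprox nx^{-p}+n^{-1}$.

\medskip
\emph{Proposition \ref{prop:main}(b).} A coupling whose error exceeds $\varepsilon$ with probability at most $\beta$ gives $\pi\le\max(\varepsilon,\beta)$. Let $p_0=4$ for $\mu^{(n)}$ and $p_0=5$ for $\nu^{(n)}$, so that the field in question is $n^{1-p_0/4}X$. Choose
\[
u=\max\big\{n^{-1/8},\ n^{-(p-p_0)/(4(p+2k+1))}\big\}.
\]
Then $n^{1-p/4}u^{-p}\le n^{1-p_0/4}u^{2k+1}$ and $u^{2k+1}\le n^{-1/4}+n^{-\gamma_k(p,p_0)}$. Both bounds follow from (a).

\medskip
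\emph{Proposition \ref{prop:main}(c).} Use a smooth cutoff that falls from one to zero on $A-1\le|t|\le A$. It splits $\psi1_{[-A,A]}$ into a kernel of order $k$ and a kernel of order $0$, both with bounded constants. The second has total variation $O(A^{-2})$. For its weights, take $l=0$ in Proposition \ref{prop:coupling}(b), under the same coupling. Since $xA^{-2}\le1$, the preceding estimates are unchanged.

\medskip
\emph{Proposition \ref{prop:zero}.} With $p_0$ as above, take
\[
x=\max\big\{n^{1/(8\chi+4)},\ n^{(p_0+1)/(4(p+1))}\big\}\le\sqrt n .
\]
Then $x^{-2\chi}n^{1/4}\le x$ and $nx^{-p}\le xn^{(3-p_0)/4}$. Proposition \ref{prop:coupling}(a) bounds the distance by $\lessapprox xn^{(3-p_0)/4}$, which is the assertion. \qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{sec:prooflower}

In this section, negligible quantities are defined with $n$ in place of $N$. By Strassen's theorem, two laws at distance less than $\varepsilon$ have a coupling whose error exceeds $\varepsilon$ with probability at most $\varepsilon$.

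\medskip
(a) Write $\Re X_\epsilon(t_1,s_1)=\sum_jc_j\epsilon_j$. By convergence of Riemann sums, $\sum c_j^2$ is bounded, $n^{1/4}\sum c_j^3\to s_1\int(\Re\varphi)^3$, and $\sum c_j^4=O(n^{-1/2})$. Also $\max|c_j|=O(n^{-1/4})$. Hence
\[
\log\E e^{\ii\sum c_j\epsilon_j}=-\frac12\,\E\epsilon_0^2\sum_jc_j^2-\frac{\ii}{6}\,\E\epsilon_0^3\sum_jc_j^3+O(n^{-1/2}),
\]
and $|\E\sin\Re X_\epsilon(t_1,s_1)|\ge cn^{-1/4}$. This expectation vanishes under every centered Gaussian law, and it differs by at most $3\varepsilon$ between laws at distance less than $\varepsilon$. This proves the first bound. The second follows from $\pi_{\rm G}(\mu_\epsilon^{(n)})\le n^{1/4}\pi_{\rm G}(\nu_\epsilon^{(n)})$.

\medskip
For (b) and (c) we use one observation. Let the $\epsilon_j$ be independent and symmetric. Let $U_i=\sum_jc_{ij}\epsilon_j$ be at most $n$ linear combinations of the entries $X_\epsilon(t_l,s_1)$, $1\le l\le n$, where in each combination the moduli of the coefficients of these entries add up to at most $2^{k+1}$. Suppose that $\E|U_i|^2\le\sigma^2$. Then every coupling with a centered Gaussian array $X'$ satisfies
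\begin{equation}\label{eq:lower}
\Prob\big(|X_\epsilon-X'|_\infty>\sigma\big)\ge\frac14\,\Prob\Big(\max_{i,j}|c_{ij}\epsilon_j|>2\sigma\log n\Big)-\beta_n,
\end{equation}
where $\beta_n$ is negligible.

To prove this, we may assume that the left side is less than $1/4$. Let $U_i'$ be the same combinations of the entries of $X'$. Chebyshev's inequality gives $\Prob(|U_i'|\le(2+2^{k+1})\sigma)\ge1/2$. The real and imaginary parts of $U_i'$ therefore have standard deviations at most $C\sigma$, and $\max_i|U_i'|\le\sigma\log n$ outside a negligible event. The left side of \eqref{eq:lower} is thus at least $\Prob(\max_i|U_i|>2\sigma\log n)-\beta_n$. Finally, L\'evy's inequality for independent symmetric vectors $V_j$ states that $\Prob(\max_j|V_j|_\infty>y)\le2\Prob(|\sum_jV_j|_\infty>y)$. This gives \eqref{eq:lower}.

\medskip
(b) First take $U_i=X_\epsilon(t_i,s_1)$ and $\sigma=Cu$, where $1\le u\le n$. The function $|\varphi|$ is bounded below on some interval. Hence $\max_i|c_{ij}|\ge cn^{-1/4}$ for $n/3\le j\le2n/3$. The event on the right of \eqref{eq:lower} occurs if $|\epsilon_j|>Cun^{1/4}\log n$ for one of these $j$. Therefore
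\begin{equation}\label{eq:lower2}
\Prob\big(|X_\epsilon-X'|_\infty>\sigma\big)\gtrapprox\min\big\{1,\ n^{1-p/4}u^{-p}\big\}.
\end{equation}
The choices $u=1$ and $u=n^{(5-p)/(4(p+1))}$ give the first two bounds in (b).

Now suppose that $\varphi^{(k)}$ jumps at $y_0$. For $p_0\in\{4,5\}$ and $p>p_0$, put
\[
u=n^{-(p-p_0)/(4(p+2k+1))},\qquad h=\lceil u^2\sqrt n\rceil,\qquad\tau=\frac h{s_1\sqrt n}.
\]
Then $h\to\infty$, and $\tau$ is of order $u^2\to0$. For $(k+1)h<i\le n$, take
\[
U_i=\sum_{l=0}^{k+1}(-1)^{k+1-l}\binom{k+1}{l}X_\epsilon(t_{i-lh},s_1).
\]
The number $n^{1/4}\overline{c_{ij}}$ is the left side of \eqref{eq:spline} with $g=\varphi$ and $y=(t_j-t_i)/s_1$. It follows that
\[
\max_j|c_{ij}|\le Cn^{-1/4}\tau^k,\qquad\sum_j|c_{ij}|\le Cn^{-1/4}h\tau^k .
\]
Thus we may take $\sigma=Cu^{2k+1}$.

For $n/3\le j\le2n/3$, choose $i$ so that $(y_0-y)/\tau$ is within $1/h$ of $(k+1)/2$. The jump contributes at least $c\tau^k$ in modulus to \eqref{eq:spline}, and the remaining variation near $y_0$ contributes $o(\tau^k)$. For $k=0$, the same conclusion follows directly from the one-sided limits of $\varphi$. Hence $\max_i|c_{ij}|\ge cn^{-1/4}u^{2k}$, and \eqref{eq:lower2} holds with the present $\sigma$. Our choice of $u$ gives
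\[
n^{1-p/4}u^{-p}=n^{1-p_0/4}u^{2k+1}=n^{1-p_0/4-\gamma_k(p,p_0)},
\]
which proves the last two bounds.

\medskip
(c) Put $x_j=(1+|j|)^{5/(4(p+1))}$. Let the $\epsilon_j$ be independent, equal to each of $\pm x_j$ with probability $x_j^{-p}/2$, and zero otherwise. Assumption \ref{as:noise} holds because $\|\epsilon_j\|_p=1$.

Take $U_i=X_\epsilon(t_i,s_1)$ for $n/4\le i\le n$. Since $\varphi$ has compact support, $\E|U_i|^2\le Cx_n^{2-p}\le Cx_n^2/n$. We may therefore use $\sigma=x_nn^{-1/4}(\log n)^{-2}$. The event on the right of \eqref{eq:lower} occurs if $\epsilon_j\ne0$ for some $j\in[n/3,2n/3]$, and this has probability at least $cnx_n^{-p}$. Both $x_nn^{-1/4}$ and $nx_n^{-p}$ are of order $n^{-\gamma_0(p,4)}$. \qed

\end{document}
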